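# Worst-Case Bloat in Genetic Programming Systems with Dynamically Scaled Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines, up to constant factors in the exponent, how large programs can become in the dynamically scaled genetic programming system of Schmitt and Droste with standard subtree crossover and subtree mutation. That system anneals the mutation rate $\mu$ and the crossover rate $\chi$ to zero, and it relies on random restarts of creatures to counter bloat. We show that the restarts confine program size to $\exp(O(\chi/\mu))$ in probability, and that on some problems they achieve no more.

We assume that fitness is population-independent and that its maximum exceeds all other values by a fixed ratio. The lower bounds require $\chi/\mu\to\infty$. They hold for an explicit family of problems in which a turtle must reach a given bearing within a small margin of error. All solutions are equally fit, yet crossover makes them grow at an exponential rate. As a result, $(\mu/\chi)\log(\text{size})$ converges to an exponential distribution, and the cost of $t$ generations is almost surely superpolynomial in $t$. If the scaling is halted at any sufficiently late time, then the steady state has infinite expected size. This last statement survives the addition of $1/\text{size}$ to the fitness, which can make the optimum unique.

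**Categories and Subject Descriptors:** I.2.2 [Automatic Programming]; G.3 [Probability and Statistics]: Markov processes.

**General Terms:** Theory

**Keywords:** Genetic programming, bloat, subtree crossover, limit law.

## 1. INTRODUCTION

**1.1. Bloat and restarts.** Genetic programming [4] searches among trees of arbitrary size. The cost of a run therefore depends on the size of the trees as well as on the number of generations. Growth in size without gain in fitness is called *bloat*.

Schmitt and Droste [13] proved convergence to global optima for a system with $s$ creatures, mutation rate $\mu(t)=t^{-1/s}$, crossover rate $\chi(t)=\mu(t)^{1/m}$ and increasing selection pressure. Their mutation sometimes *restarts* a creature, *i.e.*, replaces it by a fresh random tree. They argue that this prevents bloat, and they prove that the system has a steady state when its operators are held fixed. They also allow $m\ge2$, so that crossover becomes far more frequent than mutation. Their analysis does not estimate size. We ask: *how large are the optimal programs that this system produces?*

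Earlier work on the rate of bloat is of three kinds. On the empirical side, Nordin and Banzhaf [10] reported exponential growth of introns in machine-code programs, while Langdon [5] predicted and measured growth up to quadratic order for trees. Infinite-population models describe size on flat or nearly flat landscapes [8], [11], [12]. Rigorous runtime analyses bound bloat for mutation-based algorithms on particular problems [1] and treat a special concatenation crossover [3]. We know of no earlier proof that standard subtree crossover makes equally fit programs grow exponentially, and of no matching size bounds for a finite population using this operator.

For the fitness functions and operators of section 3.1, our answer is as follows.

1.1.1. On every problem, size has a power-law tail bound with exponent of order $\mu/\chi$. For $m=1$, size is therefore bounded in probability, and the cost of $t$ generations is almost surely polynomial.

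1.1.2. For every $m\geq 2$, this order is attained on the *bearing problem* of section 2.3. The population is optimal with probability tending to 1, but its programs have size $\exp(X_t\,t^{(m-1)/(ms)})$, where $X_t$ converges in distribution to an exponential variable.

1.1.3. In the same setting, the expected size is $\exp(\Theta(t^{1-1/(ms)}))$. This remains true under a bounded parsimony pressure for which the population converges to the shortest solutions.

**1.2. Outline of new results and proofs.** Section 2 fixes notation and defines the bearing problem. Sections 3.1–3.3 describe the operators and reduce the system to a chain on optimal populations.

Section 3.4 shows that this chain is governed by the crossover of a creature with a copy of itself. Reductions to uniform populations are familiar from models with rare mutation, *cf.* [2]. Here the state space is infinite and the error must stay small over the whole time between restarts, so we give direct estimates.

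Section 3.5 contains the main step: a margin of error $\epsilon$ gives the logarithm of size a positive speed of order $\epsilon^3$. This is a quantitative instance of the idea of Langdon and Poli [6] that programs grow because long solutions outnumber short ones. The proof uses the Poisson equation, a standard tool for Markov chains [9].

Section 4 proves the statements 1.1.1–1.1.3. That multiplicative growth with random resets produces power laws is well known [7]. What has to be shown here is that subtree crossover, which conserves the total size of each pair, supplies such growth.

## 2. NOTATION AND PRELIMINARIES

**2.1. Stochastic operators.** As in [13], stochastic operators act from the left on probability distributions over a countable set, and a state is identified with its point mass. Inequalities between vectors hold entrywise. Constants in $O$, $o$ and $\Theta$ may depend on the fixed parameters, but not on time or on the current population.

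We use the following fact [13, Lemma 2.2.1]. If $X$ is stochastic and $Xp\ge\beta p_*$ for some $\beta>0$, one state $p_*$ and all states $p$, then
$$\|X(w-w')\|_1\le(1-\beta)\|w-w'\|_1 \tag{1}$$
for all distributions $w,w'$. Moreover, $X^kw$ converges to the unique invariant distribution of $X$.

**2.1.1. Lemma.** Let $r_t>0$, $r_t\to0$ and $\sum r_t=\infty$. If $u_{t+1}\le(1-r_t)u_t+r_t(b+o(1))$, then $\limsup u_t\le b$.

PROOF: For $\eta>0$ and large $t$, we have $(u_{t+1}-b-\eta)^+\le(1-r_t)(u_t-b-\eta)^+$. The product of the factors $1-r_t$ tends to 0. Q.E.D.

**2.2. Creatures and populations.** Let $\mathcal C$ be the set of trees over a finite alphabet, and let $|c|$ be the number of nodes of $c\in\mathcal C$. A population is a tuple $p=(c_1,\dots,c_s)$, where $s\ge4$ is even. Its positions are called spots. For a function $\psi$ on creatures, we write
$$|p|=\max_\sigma|c_\sigma|,\qquad n(p)=\min_\sigma|c_\sigma|,\qquad \bar\psi(p)=\frac1s\sum_\sigma\psi(c_\sigma).$$

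**2.3. The bearing problem.** The alphabet has one terminal `start` and two unary symbols `move` and `turn`. A program is a path, which is executed from the leaf upwards and steers a turtle:

- `start` takes one step east from the origin;
- `move` takes one step ahead;
- `turn` turns left by a right angle and takes one step.

A program with exactly one `turn` consists of an *east leg*, formed by the $x$ nodes below the `turn`, and a *north leg*, formed by the other $y$ nodes. We identify it with its end point $(x,y)$. Its size is $x+y$.

Fix $\lambda>0$ and $0<\epsilon\le1/10$, and put $\xi=\log(x/(\lambda y))$. The set of *solutions* is
$$\mathcal B=\{(x,y):\ |\xi|\le\epsilon,\ \ x,y\ge1/\epsilon\}. \tag{2}$$
Thus, the turtle must turn once, get clear of the axes, and end at approximately the required bearing. For $\lambda=1$ and $\epsilon=1/10$, the shortest solution has 20 nodes.

Two solutions are *adjacent* if they share a coordinate. The sizes of adjacent solutions differ by a factor of at most $e^{2\epsilon}<2$. For $\psi:\mathcal B\to\mathbb R$, let $\ell(\psi)$ be the supremum of $|\psi(c)-\psi(c')|$ over adjacent $c,c'$.

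## 3. THE GENETIC OPERATORS

**3.1. Mutation, crossover and selection.** Let $\nu$ be a strictly positive distribution on $\mathcal C$ with finite mean size $z$, and fix $\mu_o\in(0,1]$. The operator $M_\mu$ mutates each spot independently with probability $\mu$. With probability $\mu_o$, a mutation is a restart, which replaces the creature by a sample from $\nu$. Otherwise, it replaces the subtree at a uniformly chosen node by a sample from $\nu$.

The operator $C_\chi$ crosses each pair $(c_{2\sigma-1},c_{2\sigma})$ independently with probability $\chi$. One node is chosen uniformly in each parent, and the two subtrees are exchanged.

The fitness $f:\mathcal C\to(0,\infty)$ attains its maximum on a set $\mathcal C_{\max}\ne\mathcal C$, and we suppose that
$$\rho=\max f\,/\sup\{f(c):c\notin\mathcal C_{\max}\}>1.$$
The operator $S_t$ fills each spot independently with a creature of the current population, chosen with probability proportional to $f^{B\log t}$.

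We use the schedule and the conditions of [13, Secs. 4.1, 4.3]:
$$\mu=t^{-1/s},\qquad\chi=\mu^{1/m},\qquad m\in\mathbb N,\quad s>2m,\quad sB\log\rho+1/m>1.$$
These conditions say that
$$\chi^{s/2}=o(\mu)\quad\text{and}\quad\chi\,\rho^{-B\log t}=o(\mu). \tag{3}$$
Put
$$G_t=S_tC_\chi M_\mu,\qquad\delta=\delta(t)=\mu/\chi=t^{-(m-1)/(ms)}.$$

Let $(p_t)$ be the Markov chain with laws $w_{t+1}=G_tw_t$, where $\mathbb E|p_1|<\infty$. Its *cost* is $T(t)=\sum_{\tau\le t}|p_\tau|$. Up to a factor of at most $s$, this is the number of nodes in the first $t$ populations. Let $v_t$ be the invariant distribution of $G_t$, *i.e.*, the steady state reached if the scaling is halted at time $t$.

**3.2. Regeneration.** Fix $c_*\in\mathcal C_{\max}$ and let $p_*=(c_*,\dots,c_*)$. Consider the event $\mathcal R$ that spot 1 is restarted with $c_*$, the first pair is not crossed, and every spot then selects spot 1. Since no creature is fitter than $c_*$, we have for all $p$ and $t\ge2$
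$$\mathbb P(\mathcal R)\ge a\mu,\qquad G_tp\ge a\mu\,p_*,\qquad\text{where } a=\mu_o\nu(c_*)(1-\chi(2))s^{-s}. \tag{4}$$

**3.3. Reduction to optimal populations.** Let $\Omega=(\mathcal C_{\max})^s$. Let $S_\infty$ select uniformly among the spots that hold optimal creatures. For a *proper* subset $J$ of the $s/2$ pairs, let $C_J$ cross exactly the pairs in $J$. Let $\tilde M$ mutate one uniformly chosen spot and then apply $S_\infty$. Both $S_\infty C_J$ and $\tilde M$ are stochastic operators on $\Omega$, because some optimal creature is always left untouched.

**3.3.1. Proposition.** For large $t$, there are weights $\beta_J=(1+o(1))\chi^{\#J}$ with sum 1 such that the operators
$$A_t=\sum_J\beta_JS_\infty C_J,\qquad\tilde G_t=(1-s\mu)A_t+s\mu\tilde M$$
have the following properties.

1. $G_tp\ge(1-\mu)^sS_tC_\chi p\ge e^{-2s\mu}A_tp$ for $p\in\Omega$.
2. $\|G_tp-\tilde G_tp\|_1=o(\mu)$ for $p\in\Omega$.
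3. Let $\tilde w_{t+1}=\tilde G_t\tilde w_t$, started from $p_*$ at some large time, and let $\tilde v_t$ be the invariant distribution of $\tilde G_t$. Then $\|w_t-\tilde w_t\|_1\to0$ and $\|v_t-\tilde v_t\|_1\to0$.

PROOF: Put $\pi=s^2\rho^{-B\log t}$. Suppose that $q$ contains an optimal creature. A given spot selects a non-optimal creature with probability at most $\pi/s$, and otherwise its choice is uniform among the optimal spots. Hence $S_tq\ge(1-\pi)S_\infty q$. For $q\in\Omega$, we have $S_tq=S_\infty q$.

With probability $(1-\mu)^s\chi^{\#J}(1-\chi)^{s/2-\#J}$, no spot mutates and exactly the pairs in $J$ are crossed. Multiply this number by $1-\pi$ if $J\ne\emptyset$. By line (3), the resulting numbers have sum $1-s\mu+o(\mu)$ over the proper subsets $J$. Normalizing them defines the $\beta_J$ and gives statement (1).

One mutation and no crossover occur with probability $s\mu+o(\mu)$. Therefore,
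$$G_tp\ge(1-s\mu+o(\mu))A_tp+(s\mu+o(\mu))\tilde Mp.$$
The right side has mass $1-o(\mu)$, which gives statement (2).

The distribution $\tilde v_t$ exists by section 2.1, since $\tilde Mp\ge\mu_o\nu(c_*)s^{-s}p_*$. Lines (1) and (4) together with statement (2) yield
$$\|G_tw-\tilde G_t\tilde w\|_1\le(1-a\mu)\|w-\tilde w\|_1+o(\mu)$$
whenever $\tilde w$ is supported on $\Omega$. This gives statement (3), directly for $v_t$ and by Lemma 2.1.1 for $w_t$. Q.E.D.

**3.4. Crossover on the bearing problem.** For the rest of section 3, let $\mathcal C_{\max}=\mathcal B$.

A child of two solutions has exactly one `turn` if and only if both crossover nodes lie in east legs or both lie in north legs. The other leg is then inherited intact. Hence, *a child that is a solution is adjacent to one of its parents*.

If both parents equal $c=(x,y)$, then crossover in the east legs yields the ordered pair of children
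$$c'=(x+j,y),\quad c''=(x-j,y)\quad\text{with probability}\quad\frac{x-|j|}{(x+y)^2},\qquad|j|<x. \tag{5}$$
The north legs behave in the same way. For the random children $c',c''$ of two copies of $c$, define an operator on functions by
$$L\psi(c)=\mathbb E\big[\omega\cdot(\psi(c')-\psi(c));\ c'\in\mathcal B\big], \tag{6}$$
where $\omega=1$ if $c''\in\mathcal B$ and $\omega=s/(s-1)$ otherwise. Note that $|L\psi|\le2\ell(\psi)$.

**3.4.1. Lemma.** Let $\ell(\psi)\le\ell<\infty$. For $p\in\Omega$, put
$$N(p)=\max_\sigma\psi(c_\sigma)-\min_\sigma\psi(c_\sigma)+\ell\cdot\mathbf 1[p\text{ is not uniform}].$$
Let $p'$ have law $A_tp$, and let $\vartheta=1-s^{-s}/2$. For large $t$, and with constants independent of $\psi$ and $\ell$, we have:

1. $\mathbb E\bar\psi(p')-\bar\psi(p)=\chi\,\overline{L\psi}(p)+O(\chi N(p))+o(\chi)\ell$.
2. $\mathbb E(\bar\psi(p')-\bar\psi(p))^2=O(N(p)^2+\chi\ell^2)$.
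3. $\mathbb E N(p')^i\le\vartheta N(p)^i+O(\chi\ell^i)$ for $i=1,2$.

PROOF: Let $I$ indicate the event $J\ne\emptyset$, so that $\mathbb EI=O(\chi)$. By adjacency,
$$|\bar\psi(p')-\bar\psi(p)|\le N(p)+\ell I,\qquad N(p')\le N(p)+3\ell I.$$
The first inequality gives statement (2). Whatever the outcome of crossover, selection makes $p'$ uniform, and hence $N(p')=0$, with probability at least $s^{-s}$. Together with $(N+3\ell I)^2\le N^2+I(3N^2+12\ell^2)$, this gives statement (3).

Given the outcome of crossover, the mean of $\bar\psi(p')$ is the average of $\psi$ over the solutions present. Thus $J=\emptyset$ contributes nothing to statement (1). If $p$ is not uniform, then $\ell\le N(p)$, and both the left side and $\chi\overline{L\psi}(p)$ are $O(\chi N(p))$.

Now let $p=(c,\dots,c)$. The sets with $\#J\ge2$ contribute $O(\chi^2\ell)$. Since $c'$ and $c''$ are exchangeable, each of the $s/2$ singletons contributes
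$$(1+o(1))\chi\cdot2\,\mathbb E\left[\frac{\psi(c')-\psi(c)}{s-1+\mathbf 1[c''\in\mathcal B]};\ c'\in\mathcal B\right].$$
These contributions add up to $\chi L\psi(c)+o(\chi)\ell$. Q.E.D.

**3.5. The speed of growth.** With one leg fixed, the admissible lengths of the other leg form an interval that extends further above its geometric center than below it. The two legs can therefore push each other upwards. On the other hand, the symmetric steps in line (5) lower the logarithm of size on average. The next result shows that the first effect wins.

**3.5.1. Proposition.** There is a number $\gamma>0$ with the following property. For every $\eta>0$, there is a function $V\ge0$ on $\mathcal B$ such that $V(c)-\log|c|$ is bounded and
$$|LV-\gamma|\le\eta\quad\text{on all of }\mathcal B.$$
The ratio $\gamma/\epsilon^3$ lies between two positive constants that depend only on $\lambda$.

PROOF: *Part 1: large solutions.* Put
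$$V_0=\frac{\log x+\lambda^2\log y}{1+\lambda^2},\qquad g(\xi)=\frac{xy}{(x+y)^2}=\frac{\lambda e^\xi}{(1+\lambda e^\xi)^2},\qquad h(d)=1-|e^d-1|.$$
The difference $V_0-\log|c|$ is bounded on $\mathcal B$.

Consider a move from $\xi$ to $\zeta\in[-\epsilon,\epsilon]$, and write $d=\zeta-\xi$. An east move multiplies $x$ by $e^d$ and changes $V_0$ by $d/(1+\lambda^2)$. A north move multiplies $y$ by $e^{-d}$ and changes $V_0$ by $-\lambda^2d/(1+\lambda^2)$.

For large $|c|$, the condition $x,y\ge1/\epsilon$ plays no role, and the sums over $j$ in line (5) are Riemann sums. The limiting densities in $\zeta$ of east and north moves are
$$\frac{x^2e^dh(d)}{(x+y)^2}=\lambda g(\xi)e^\zeta h(d),\qquad\frac{y^2e^{-d}h(-d)}{(x+y)^2}=\lambda^{-1}g(\xi)e^{-\zeta}h(-d). \tag{7}$$
For either type of move, $\omega$ is a step function of $\zeta$ with at most two jumps, whose positions depend continuously on $\xi$. Hence, for every continuous $\phi$ on $[-\epsilon,\epsilon]$, we have uniformly as $|c|\to\infty$
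$$L(V_0+\phi(\xi))=b(\xi)+R\phi(\xi)+o(1),\qquad R\phi(\xi)=\int_{-\epsilon}^{\epsilon}r(\xi,\zeta)(\phi(\zeta)-\phi(\xi))\,\mathrm d\zeta. \tag{8}$$
Here $r$ is the sum of the two densities in line (7), each weighted by its $\omega$, and $b$ is the corresponding integral of the changes of $V_0$. The function $b$ is continuous, $R$ preserves continuity, and $r$ is bounded below by a positive constant.

*Part 2: the sign of $b$.* By the definition of $\omega$, we have $b=(sb_1-b_2)/(s-1)$. Here $b_1$ is the unweighted integral over all moves with $c'\in\mathcal B$, and $b_2$ is the unweighted integral over the moves with $c',c''\in\mathcal B$.

The moves in $b_2$ are symmetric under $j\mapsto-j$. They have total mass $O(\epsilon)$ and change a leg by a relative amount $u=O(\epsilon)$. Since $\log(1+u)+\log(1-u)=\log(1-u^2)$, we obtain $b_2\le0$ and $b_2=O(\epsilon^3)$.

Line (7) gives $b_1=\lambda g(\xi)D(\xi)/(1+\lambda^2)$, where
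$$D(\xi)=\int_{-\epsilon}^{\epsilon}d\cdot\big(e^\zeta h(d)-e^{-\zeta}h(-d)\big)\,\mathrm d\zeta.$$
Using $h(d)=1-\sinh|d|-\operatorname{sign}(d)(\cosh d-1)$, the integrand becomes
$$2d\sinh\zeta-2d\sinh|d|\,\sinh\zeta-2|d|(\cosh d-1)\cosh\zeta.$$
The first term has integral $2\int_{-\epsilon}^{\epsilon}\zeta\sinh\zeta\,\mathrm d\zeta$, which lies between $\frac43\epsilon^3$ and $1.35\,\epsilon^3$. Since $|\zeta|\le0.1$ and $|d|\le0.2$, the other two terms contribute in absolute value at most
$$1.01\int_{-\epsilon}^{\epsilon}(2d^2|\zeta|+|d|^3)\,\mathrm d\zeta\le1.01\,(3\epsilon^4+4\epsilon^4)\le0.71\,\epsilon^3.$$
Thus $0.6\,\epsilon^3\le D(\xi)\le2.1\,\epsilon^3$. Consequently, $b/\epsilon^3$ lies between positive constants that depend only on $\lambda$.

*Part 3: averaging over $\xi$.* The operator $P=\mathbf 1+R/2$ is Markov, because $\omega\le2$. As $r$ is bounded below, $P$ contracts the oscillation of a function by a fixed factor less than 1. Hence $P^kb$ converges uniformly and geometrically to a constant $\gamma\in[\min b,\max b]$. The continuous function $\phi=\frac12\sum_{k\ge0}(P^kb-\gamma)$ solves $R\phi=\gamma-b$. By line (8), the function $V_1=V_0+\phi(\xi)$ satisfies $LV_1\to\gamma$ as $|c|\to\infty$.

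*Part 4: small solutions.* Consider the Markov chain on $\mathcal B$ with transition operator $Q=\mathbf 1+L/2$. Along this chain, $V_1$ has bounded increments, and its drift is at least $\gamma/4$ outside any sufficiently large finite set $F$. For small $\theta>0$, the process $e^{-\theta V_1}$ is therefore a supermartingale until $F$ is hit. By optional stopping, the chain avoids $F$ forever with positive probability if it starts where $V_1>\max_FV_1$.

Such states can be reached from every solution. Indeed, since $x,y\ge1/\epsilon$, the point $(x+1,y)$ is a solution if $\xi\le0$, and $(x,y+1)$ is a solution if $\xi>0$. Hence every state is transient.

Let $H$ equal $LV_1-\gamma$ on the finite set where $|LV_1-\gamma|>\eta$, and 0 elsewhere. The expected number of visits to a transient state is bounded over all starting states. So $U=\frac12\sum_{k\ge0}Q^kH$ is bounded, and $LU=-H$. Take $V=V_1+U$ plus a constant that makes it non-negative. Q.E.D.

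We now transfer this speed to populations.

**3.5.2. Proposition.** Let $t_0$ be sufficiently large, and let either $t_k=t_0$ for all $k$ or $t_k=t_0+k$ for all $k$. Let $q_0=p_*$, and let $q_{k+1}$ arise from $q_k$ by $A_{t_k}$. Put $\chi_k=\chi(t_k)$ and $\Gamma_k=\sum_{i<k}\chi_i$. Then:

1. $\mathbb P(\log|q_k|\ge\gamma\Gamma_k/3)\ge1/2$ whenever $\Gamma_k$ exceeds a constant independent of $t_0$.
2. Almost surely, $\liminf_k\Gamma_k^{-1}\log n(q_k)\ge\gamma/2$.

PROOF: Choose $V$ with $\eta=\gamma/4$, and apply Lemma 3.4.1 with $\psi=V$ and $\ell=\ell(V)<\infty$. Put
$$W_k=\bar V(q_k)-K\chi_kN(q_k),$$
where $K(1-\vartheta)$ exceeds the constant in the term $O(\chi N)$ of Lemma 3.4.1.1. Since $\chi_{k+1}\le\chi_k$, Lemmata 3.4.1.1 and 3.4.1.3 give
$$\mathbb E[W_{k+1}-W_k\mid q_k]\ge\chi_k(3\gamma/4-o(1))\ge\gamma\chi_k/2.$$

The ratios $\chi_{k+1}/\chi_k$ are close to 1 and $N(q_0)=0$, so Lemma 3.4.1.3 gives $\mathbb EN(q_k)^2=O(\chi_k)$. Lemma 3.4.1.2 then gives $\mathbb E(W_{k+1}-W_k)^2=O(\chi_k)$. Thus $W_k\ge\gamma\Gamma_k/2+Y_k$, where $Y$ is a martingale with $Y_0=0$ and increments of variance $O(\chi_k)$. Since $\log|q_k|\ge W_k-O(1)$, Chebyshev's inequality proves statement (1).

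We have $\Gamma_k\to\infty$ and $\sum_k\chi_k/\Gamma_{k+1}^2<\infty$. The $L^2$ martingale convergence theorem and Kronecker's lemma show that $Y_k/\Gamma_k\to0$ almost surely. Also $\sum_k\mathbb EN(q_k)^2/\Gamma_{k+1}^2<\infty$, so $N(q_k)/\Gamma_k\to0$ almost surely. Statement (2) now follows from $\log n(q_k)\ge W_k-N(q_k)-O(1)$. Q.E.D.

## 4. THE SIZE OF THE PROGRAMS

**4.1. Upper bounds.** The first theorem holds for every alphabet, every fitness function as in section 3.1, and every admissible $m\ge1$.

**4.1.1. Theorem.**

1. There is a constant $K$ such that, for all $t\ge2$ and $n\ge1$, and for $p$ with law $w_t$ or $v_t$,
$$\mathbb P(|p|\ge n)\le K\,n^{-a\delta/s}.$$
2. $\log\mathbb E|p_t|=O(t^{1-1/(ms)})$.
3. Almost surely, $\log T(t)=O(t^{(m-1)/(ms)}\log t)$.

PROOF: Let $p'$ have law $G_tp$. Let $Z$ be the total size of the trees drawn from $\nu$ in this generation, and let $I$ indicate that some pair is crossed. Then $\mathbb EZ=sz\mu$, $\mathbb EI\le s\chi/2$ and $|p'|\le2^I(|p|+Z)$. In particular, $\mathbb E|p_2|<\infty$. On the event $\mathcal R$ of section 3.2, we have $|p'|\le Z$.

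For $0<\alpha\le1$, the inequality $2^\alpha\le1+\alpha$ therefore gives
$$|p'|^\alpha\le(1+\alpha I-\mathbf 1_{\mathcal R})|p|^\alpha+2Z.$$
Taking expectations and using line (4), we obtain
$$\mathbb E|p'|^\alpha\le(1+\alpha s\chi/2-a\mu)|p|^\alpha+2sz\mu. \tag{9}$$

For $\alpha=a\delta/s$, the bracket equals $1-a\mu/2$. Since $\delta$ does not increase, induction gives $\mathbb E|p_t|^{a\delta/s}\le K$ with $K=\max(\mathbb E|p_2|,4sz/a)$. Iterating line (9) at fixed $t$ and applying Fatou's lemma gives the same bound under $v_t$. Markov's inequality proves statement (1).

For $\alpha=1$, line (9) gives $\mathbb E|p_{t+1}|\le(1+O(\chi))\mathbb E|p_t|$. This proves statement (2), because $\sum_{\tau\le t}\chi(\tau)=\Theta(t^{1-1/(ms)})$.

By statement (1), the event $\log|p_t|\ge2s\log t/(a\delta)$ has probability at most $Kt^{-2}$. The Borel–Cantelli lemma proves statement (3). Q.E.D.

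**4.2. The limit law.** Let $\kappa=\mu_o\nu(\mathcal B)$ be the probability that a mutation is a restart producing a solution.

**4.2.1. Theorem.** Let $\mathcal C_{\max}=\mathcal B$ and $m\ge2$, and let $p$ have law $w_t$ or $v_t$. With probability tending to 1, the population $p$ consists of $s$ copies of one solution. Moreover, for every $u\ge0$,
$$\lim_{t\to\infty}\mathbb P\Big(\log|p|>u\,\frac{\chi(t)}{\mu(t)}\Big)=e^{-\kappa u/\gamma}. \tag{10}$$

PROOF: By Proposition 3.3.1.3, we may let $p$ have law $\tilde w_t$ or $\tilde v_t$. Fix $\theta>0$ and $0<\eta<\gamma$, and take $V$ from Proposition 3.5.1. Put $\psi_t=e^{-\theta\delta V}\in(0,1]$ and $\ell=\theta\delta\,\ell(V)$. Then $\ell(\psi_t)\le\ell$, and uniformly on $\mathcal B$,
$$L\psi_t=-\theta\delta\,\psi_tLV+O(\delta^2),\qquad|\psi_{t+1}-\psi_t|\le\log\frac{\delta(t)}{\delta(t+1)}\le\frac1t=o(\mu). \tag{11}$$

Let $N_t$ be the function $N$ of Lemma 3.4.1 for $\psi_t$. It is bounded uniformly in $t$. Since $\chi\delta=\mu$, Lemma 3.4.1.3 shows that a step $p\to p'$ of $\tilde G_t$ satisfies
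$$\mathbb EN_t(p')\le\vartheta\,\mathbb EN_t(p)+O(\mu).$$
Together with $N_{t+1}\le N_t+2/t$ and $\mu(t+1)/\mu(t)\to1$, this gives for both laws
$$\mathbb EN_t(p)=O(\mu),\qquad\mathbb P(p\text{ is not uniform})=O(\mu/\delta)=O(\chi). \tag{12}$$
This proves the first assertion.

Next, apply $\tilde M$ to a uniform population $(c,\dots,c)$, and let $c'$ be the mutant. The mean change of $\bar\psi_t$ is
$$s^{-1}\,\mathbb E[\psi_t(c')-\psi_t(c);\ c'\in\mathcal B].$$
Since $\delta\to0$, dominated convergence shows that restarts contribute $\kappa(1-\psi_t(c))+o(1)$ to this expectation, uniformly in $c$.

For a subtree mutation that inserts a tree of size $Z$, we have $|c'|\le Z|c|$. We also have $\mathbb P(|c'|\le u|c|)\le u$, because at most $j$ nodes of a tree $c$ carry a subtree with more than $|c|-j$ nodes. Hence $\log(|c'|/|c|)$ is bounded in probability, uniformly in $c$. For $c'\in\mathcal B$,
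$$|\psi_t(c')-\psi_t(c)|\le\min\big\{1,\ \theta\delta\,\big(|\log(|c'|/|c|)|+O(1)\big)\big\}.$$
So subtree mutations contribute $o(1)$, uniformly in $c$.

Put $u_t=\mathbb E\bar\psi_t(p)$. Combining these estimates with Lemma 3.4.1.1 and lines (11) and (12), we obtain
$$\mathbb E\bar\psi_t(p')-u_t=\mu\Big(\kappa(1-u_t)-\theta\,\mathbb E\,\overline{\psi_tLV}(p)+o(1)\Big). \tag{13}$$
The expectation on the right lies between $(\gamma-\eta)u_t$ and $(\gamma+\eta)u_t$. The left side is 0 under $\tilde v_t$, and it is $u_{t+1}-u_t+o(\mu)$ under $\tilde w_t$. In the latter case, apply Lemma 2.1.1 to $u_t$ and $-u_t$. In both cases,
$$\frac{\kappa}{\kappa+\theta(\gamma+\eta)}\le\liminf u_t\le\limsup u_t\le\frac{\kappa}{\kappa+\theta(\gamma-\eta)}.$$

Since $V-\log|c|$ is bounded, line (12) gives $u_t=\mathbb Ee^{-\theta\delta\log|p|}+o(1)$. This last expectation does not depend on $\eta$, so it converges to $\kappa/(\kappa+\theta\gamma)$. That is the Laplace transform of the exponential distribution with mean $\gamma/\kappa$, and the continuity theorem proves line (10). Q.E.D.

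**4.2.2. Remark.** The algorithm in [13] holds its operators fixed during long blocks of generations. By [13, line (22)], its law at the end of the block that uses $G_t$ is within $2/\log(t+2)$ of $v_t$ in norm. Thus, line (10) holds for that algorithm at exactly the times covered by its global optimization theorem.

**4.3. Tails, expected size and cost.** All three bounds of Theorem 4.1.1 are attained, up to the constants in the exponents.

**4.3.1. Theorem.** Let $\mathcal C_{\max}=\mathcal B$ and $m\ge2$. Then:

1. For every sufficiently large $t$, there is $b_t>0$ such that
$$v_t\{p:|p|\ge n\}\ge b_t\,n^{-6s\delta/\gamma}\qquad\text{for all }n\ge1.$$
In particular, $|p|$ has infinite mean under $v_t$ for all sufficiently large $t$.
2. $\log\mathbb E|p_t|=\Theta(t^{1-1/(ms)})$.
3. Almost surely, $\log T(t)=\Theta(t^{(m-1)/(ms)}\log t)$.

PROOF: Only the lower bounds remain to be shown. In the notation of Proposition 3.5.2, let $p$ arise from $p_*$ by applying $G_{t_0},\dots,G_{t_{k-1}}$. Propositions 3.3.1.1 and 3.5.2.1 show that, for large $\Gamma_k$,
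$$\mathbb P\big(|p|\ge e^{\gamma\Gamma_k/3}\big)\ge\tfrac12\exp\Big(-2s\sum_{i<k}\mu(t_i)\Big). \tag{14}$$
By line (4), both $v_t$ and $w_t$ give positive mass to $p_*$ for $t\ge3$.

For statement (1), take $t_k=t$ and use $v_t\ge v_t(p_*)\,G_t^kp_*$ with $k=\lceil3\log n/(\gamma\chi)\rceil$. This covers all large $n$, and decreasing $b_t$ covers the rest. The mean is infinite as soon as $6s\delta\le\gamma$.

For statement (2), fix $t_0$, take $t_k=t_0+k$, and observe that $\sum_{i<k}\mu(t_i)=o(\Gamma_k)$.

For statement (3), divide $[t/2,t]$ into windows of $k+1$ generations, where $k=\lfloor\log t/(20s\mu(t))\rfloor$. In this range, the mutation rate lies between $\mu(t)\ge t^{-1/4}$ and $2\mu(t)$. Call a window successful if its first generation produces $p_*$ and its last produces a population with $\log|p|\ge\gamma k\chi(t)/3$. By lines (4) and (14), whatever the past, a window succeeds with probability at least
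$$\tfrac12a\mu(t)e^{-4sk\mu(t)}\ge\tfrac12a\,t^{-9/20}.$$
The number of windows is at least a constant times $t^{3/4}/\log t$. For large $t$, they all fail with probability at most $\exp(-t^{1/4})$, which is summable. Since $k\chi(t)=\Theta(\delta^{-1}\log t)$, the Borel–Cantelli lemma completes the proof. Q.E.D.

**4.4. Parsimony pressure.** In [13], parsimony pressure is proposed as a way to make the set of optima finite. Consider
$$f(c)=\begin{cases}4+1/|c|,&c\in\mathcal B,\\ 1+1/|c|,&c\notin\mathcal B.\end{cases} \tag{15}$$
Every solution beats every non-solution, and a shorter solution always beats a longer one. The optima are the shortest solutions, and $1<\rho<2$. For $\lambda=1$, the optimum is unique.

**4.4.1. Theorem.** Let $f$ be given by line (15), and let $m\ge2$. With probability tending to 1, the population $p_t$ contains only shortest solutions. Nevertheless, statements (1) and (2) of Theorem 4.3.1 hold.

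PROOF: The first assertion follows from Proposition 3.3.1.3. The upper bound on the expected size is Theorem 4.1.1.2.

For the lower bounds, let $\hat f=4$ on $\mathcal B$ and $\hat f=f$ elsewhere. The optimal set of $\hat f$ is $\mathcal B$, and its fitness ratio is $2>\rho$. So the conditions of section 3.1 hold for $\hat f$ with the same $B$. Let $\hat S_t$ and $A_t$ be the operators belonging to $\hat f$, and let $c_*$ be a shortest solution.

If all solutions in a population $q$ have size at least $n$, then $\hat f\le f\le e^{1/n}\hat f$ on $q$. Hence $S_tq\ge e^{-sB(\log t)/n}\hat S_tq$. By adjacency, the solutions present after crossover on $p\in\mathcal B^s$ have size at least $n(p)/2$. Proposition 3.3.1.1 for $\hat f$ therefore gives
$$G_tp\ge(1-\mu)^sS_tC_\chi p\ge e^{-2sB(\log t)/n(p)}\,e^{-2s\mu}A_tp,\qquad p\in\mathcal B^s. \tag{16}$$

Fix a large $t_0$ and consider either chain $(q_k)$ of Proposition 3.5.2. Since $\Gamma_k$ grows at least like a positive power of $k$, Proposition 3.5.2.2 shows that $\sum_k(\log t_k)/n(q_k)$ is almost surely finite. Hence there are $K$ and $k_0$ such that, with probability at least $1/2$, this sum is at most $K$ and $n(q_k)\ge e^{\gamma\Gamma_k/3}$ for all $k\ge k_0$.

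Multiplying line (16) along these trajectories yields line (14) for $k\ge k_0$, with the additional factor $e^{-2sBK}$ on the right. This factor does not depend on $k$, so the proofs of Theorem 4.3.1.1–2 apply. Q.E.D.

**4.5. Remarks.** The results do not depend on the use of unary symbols. Let the three instructions be terminals, and let one binary symbol append an instruction to a program, with an error value for ill-formed trees. Solutions are then combs with $2(x+y)-1$ nodes. A crossover involving a side leaf either reproduces the parents or yields no solution. Hence $L$ is only multiplied by $(x+y)^2/(2x+2y-1)^2$, and the proofs go through with $\gamma/4$ in place of $\gamma$. In particular, the quadratic growth found in [5] is not a general upper bound for binary trees.

The margin of error is what drives the growth. If the exact bearing is required, then $L=0$. If every program with one `turn` is accepted, then line (5) shows that size has zero drift under $L$.

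## 5. CONCLUSION

For population-independent fitness with a gap at its maximum, and for standard subtree operators, the ratio $\chi/\mu$ governs the worst-case size of the programs in the system of [13]. If the two rates are equal, then size is bounded in probability and the cost of a run is almost surely polynomial. If crossover is annealed more slowly, then the logarithm of size can be of order $\chi/\mu$, even on a problem that has a solution with 20 nodes. Neither a steady state nor convergence to a unique optimum implies a bound on the expected size.

Our results are asymptotic, and the speed $\gamma$ in our examples is small. Theorem 4.4.1 concerns a bounded size penalty and does not cover rank-based parsimony. The bearing problem also uses program outputs of unbounded range. We leave open whether equally fit programs can grow exponentially when every subtree takes its value in a fixed finite set.

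## 6. REFERENCES

[1] B. Doerr, T. Kötzing, J. A. G. Lagodzinski, and J. Lengler. Bounding bloat in genetic programming. In *Genetic and Evolutionary Computation Conference*. ACM, 2017. Full version: arXiv:1806.02112.

[2] D. Fudenberg and L. A. Imhof. Imitation processes with small mutations. *Journal of Economic Theory*, 131:251–262, 2006.

[3] T. Kötzing, J. A. G. Lagodzinski, J. Lengler, and A. Melnichenko. Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. arXiv:1805.10169, 2018.

[4] J. R. Koza. *Genetic Programming*. MIT Press, 1992.

[5] W. B. Langdon. Quadratic bloat in genetic programming. In *Genetic and Evolutionary Computation Conference*, pages 451–458. Morgan Kaufmann, 2000.

[6] W. B. Langdon and R. Poli. Fitness causes bloat. In *Soft Computing in Engineering Design and Manufacturing*, pages 13–22. Springer, 1997.

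[7] S. C. Manrubia and D. H. Zanette. Stochastic multiplicative processes with reset events. *Physical Review E*, 59:4945–4948, 1999.

[8] N. F. McPhee and R. Poli. A schema theory analysis of the evolution of size in genetic programming with linear representations. In *EuroGP 2001*, pages 108–125. Springer, 2001. LNCS 2038.

[9] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[10] P. Nordin and W. Banzhaf. Complexity compression and evolution. In *Sixth International Conference on Genetic Algorithms*, pages 310–317. Morgan Kaufmann, 1995.

[11] R. Poli, W. B. Langdon, and S. Dignum. On the limiting distribution of program sizes in tree-based genetic programming. In *EuroGP 2007*, pages 193–204. Springer, 2007. LNCS 4445.

[12] J. E. Rowe and N. F. McPhee. The effects of crossover and mutation operators on variable length linear structures. In *Genetic and Evolutionary Computation Conference*, pages 535–542. Morgan Kaufmann, 2001.

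[13] L. M. Schmitt and S. Droste. Convergence to global optima for genetic programming systems with dynamically scaled operators. In *Genetic and Evolutionary Computation Conference*, pages 879–886. ACM, 2006.
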